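# Removing the Logarithmic Factors from Low-Rank Tensor Sensing with Permuted Walsh–Hadamard Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperspectral images and videos are commonly sensed by shuffling their entries, applying one Walsh–Hadamard transform and keeping random coefficients, whereas the order-optimal uniform guarantees for low-rank tensors concern dense random operators. In this paper, we study the fast operator itself, with the mean of the data recorded as one extra measurement. Let $N=n_1n_2n_3$. We prove that, with probability at least $1-1/N$, it has the restricted isometry property with constant $\delta$ on all $n_1\times n_2\times n_3$ tensors of tubal rank at most $r$, under any fixed unitary transform, once
$$m\ge C\delta^{-2}\log^4(2/\delta)\,rn_3\,(n_1+n_2+\log^{12}N)$$
coefficients are kept. For fixed $\delta$ and $n_1+n_2\ge\log^{12}N$, this is optimal up to a constant at every rank. Uniform and robust recovery by tensor nuclear norm minimization follows. The proof applies to finite sets that correlate weakly with sparse random vectors. As an application, two transforms with signed permutations embed any finite set $T$ into dimension $O(\delta^{-2}\log^4(2/\delta)(\log|T|+\log^{12}N))$ in time $O(N\log N)$.

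## Introduction

Compressed sensing (Candès, Romberg, and Tao 2006; Donoho 2006) recovers structured data from few linear measurements. In Tensor Compressive Sensing (TCS), the unknown is a tensor $\mathcal X\in\mathbb R^{n_1\times n_2\times n_3}$ with $N=n_1n_2n_3$ entries, and one observes $y=\mathcal A(\mathcal X)+e$ with $\|e\|_2\le\varepsilon$. For tensors of low tubal rank, the standard model is Tensor Nuclear Norm (TNN) minimization (Lu et al. 2018):
$$\min_{\mathcal X\in\mathbb R^{n_1\times n_2\times n_3}}\|\mathcal X\|_{\star},\quad s.t.\ \|y-\mathcal A(\mathcal X)\|_2\le\varepsilon.\tag{1}$$
Uniform guarantees for such models usually rest on the Tensor Restricted Isometry Property (TRIP). Subgaussian operators have it for tubal rank $r$ with $O(r(n_1+n_2)n_3)$ measurements (Zhang et al. 2019), but they are too large to store for real images.

Practice therefore relies on a different operator. In their work on fusing low-rankness with local smoothness, Liu et al. (2023) run all experiments with the matrix $DFR$. Here $R$ is a random permutation, $F$ is the Walsh–Hadamard transform, and $D$ keeps $m$ random rows. They deduce its TRIP at the subgaussian rate from the concentration inequality
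$$P\big(\big|\|\mathcal A(\mathcal X)\|_2^2-\|\mathcal X\|_F^2\big|>\delta\|\mathcal X\|_F^2\big)\le c_1e^{-c_2m}.\tag{2}$$
However, (2) fails for this operator (Proposition 1). The corresponding conclusion for sparse vectors is false as well. Over a wide range of sparsities $s$, the Sparse RIP (SRIP) needs order $s\log s\log(N/s)$ random Walsh–Hadamard rows (Błasiok et al. 2019), and permuting the columns cannot change this. Three questions arise:

- Does $DFR$ nevertheless have the TRIP at the subgaussian rate?
- Which property separates low-rank tensors from sparse vectors?
- Can an equally fast operator avoid the extra logarithms for arbitrary structures?

We answer all three. First, once the mean is recorded, $DFR$ has the TRIP at the subgaussian rate for every fixed isometry constant, provided that $n_1+n_2\ge\log^{12}N$. Second, the property that makes this work is weak correlation with sparse random vectors. Third, one additional transform with random signs gives this property to any finite set. This yields Johnson–Lindenstrauss embeddings and SRIP matrices that run in time $O(N\log N)$ and, at fixed distortion, have the subgaussian number of rows up to a constant factor and an additive $O(\log^{12}N)$.

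**Related work.** Earlier fast operators for low-rank data lose logarithmic factors. Pauli measurements give the RIP for rank-$r$ matrices of size $n\times n$ with $O(rn\log^6n)$ rows (Liu 2011). Partial Hadamard matrices with random column signs embed $e^d$ points with $O(d\log^2d\log N)$ rows at fixed distortion (Krahmer and Ward 2011; Haviv and Regev 2017); see also Oymak, Recht, and Soltanolkotabi (2018). Do et al. (2012) studied permuted transforms for a fixed sparse signal.

Fast operators with the optimal number of rows are known when $d$ is below about $\sqrt N$ (Ailon and Liberty 2009; Ailon and Rauhut 2014; Jain et al. 2022), and Chiclana (2026) gives permutation-based constructions for $d$ up to about $N^{1/3}$. Low-rank sets lie at or beyond this boundary: $d$ has order $rN^{1/2}$ for square matrices and $rN^{2/3}$ for cubes. Estimates without logarithms are also known for random submatrices (Bourgain and Tzafriri 1991) and, with two Hadamard rounds, for a single subspace (Yang 2026). We know of no earlier operator computable in time $O(N\log N)$ that has the low-rank RIP with the optimal number of rows at all ranks, even for matrices.

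Our proof borrows several ideas. The split into light and heavy pairs comes from Friedman, Kahn, and Szemerédi (1989). Maurey's sampling method is used at many scales by Rudelson and Vershynin (2008), Bourgain (2014), and Haviv and Regev (2017). Widths against sparse random vectors appear in Bourgain, Dirksen, and Nelson (2015). Decomposition by duality is described by Gowers (2010), and the conditioning in Lemma 3 is analogous to a Gaussian argument of Schechtman (2006).

## Notations and Preliminaries

### Notations

Tensors are written in calligraphic letters and identified with vectors of length $N\ge3$. We write $[n]=\{1,\dots,n\}$, $s_+=\max(s,0)$, $\mathbf 1$ for the all-ones vector, and $B_p$ for the unit ball of $\ell_p$. The support function of a set $K$ is $h_K(u)=\sup_{z\in K}\langle u,z\rangle$. The letter $C$ denotes absolute constants, and $a\lesssim b$ means $a\le Cb$.

### Transform Based Ranks and Tensor Nuclear Norm

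Fix a unitary $L\in\mathbb C^{n_3\times n_3}$, for example the normalized Fourier or cosine transform. Let $\bar X$ be the block diagonal matrix whose blocks are the frontal slices of $\mathcal X\times_3L$.

**Definition 1.** *The tubal rank of $\mathcal X$ is the largest rank of a block of $\bar X$. Its total rank is $\operatorname{rank}\bar X$, and its TNN $\|\mathcal X\|_\star$ is the nuclear norm of $\bar X$.*

A tensor of tubal rank $r$ has total rank at most $rn_3$.

### Permuted Walsh–Hadamard Sampling

Throughout, $F$ is any real orthogonal $N\times N$ matrix with entries of magnitude at most $2/\sqrt N$. This includes the Walsh–Hadamard matrix when $N$ is a power of two, and the cosine transform for every $N$. Let $R$ be a uniformly random permutation matrix. Independently, let $D$ keep a uniformly random set of $m\le N$ coordinates. Put $A=\sqrt{N/m}\,DF$.

**Definition 2.** *For $x=\operatorname{vec}(\mathcal X)$ and $x^\circ=x-\langle\mathbf 1,x\rangle\mathbf 1/N$, the sampling operator is*
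$$\mathcal A(\mathcal X)=\big(\langle\mathbf 1,x\rangle/\sqrt N,\ ARx^\circ\big)\in\mathbb R^{m+1}.\tag{3}$$

For the Walsh–Hadamard matrix, (3) just means that the constant row is always measured and is not rescaled. Some such convention is necessary, since a constant tensor has tubal rank one and is unaffected by $R$.

## Main Theoretical Guarantees

We first treat the TRIP and then the recovery guarantee for model (1). All proofs are given in the Supplementary Material below.

### Guaranteed RIP Conditions

The usual route to the TRIP is a union bound based on (2). It is not available here.

**Proposition 1.** *Let $F$ be the Walsh–Hadamard matrix and $16\le m\le N/2$. Some nonzero tensor with mean zero satisfies $P(\mathcal A(\mathcal X)=0)\ge\exp(-C\sqrt m\log N)$.*

Our main theorem shows that the TRIP holds all the same.

**Theorem 1.** *Let $0<\delta<1$, let $\rho\ge1$ be an integer, and suppose that*
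$$m\ge C\delta^{-2}\log^4(2/\delta)\,\rho\,(n_1+n_2+\log^{12}N).\tag{4}$$
*With probability at least $1-1/N$, the operator (3) satisfies*
$$(1-\delta)\|\mathcal X\|_F^2\le\|\mathcal A(\mathcal X)\|_2^2\le(1+\delta)\|\mathcal X\|_F^2$$
*for all real or complex tensors of total rank at most $\rho$. With $\rho=rn_3$, this covers all tensors of tubal rank at most $r$.*

No incoherence of the tensor or of $L$ is assumed. For $r\le\min(n_1,n_2)$, the tensors supported on $r$ fixed horizontal slices, or on $r$ fixed lateral slices, form a subspace of tubal rank at most $r$. Every operator with the TRIP therefore needs at least $r\max(n_1,n_2)n_3$ measurements. So for fixed $\delta$, the tubal rank bound is optimal whenever $\log^{12}N\lesssim n_1+n_2$. This includes all matrices ($n_3=1$) and all cubes.

The proof uses low-rankness only through the following property of a net.

**Definition 3** (Spread set). *Let $d\ge\log^{12}N$. A set $T\subset B_2\subset\mathbb R^N$ is $d$-spread if $|T|\le e^d$, if $|\langle\mathbf 1,x\rangle|\le\sqrt d$ on $T$, and if every vector $\xi$ with i.i.d. symmetric bounded entries satisfies*
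$$\mathbb E\max_{x\in T}\langle\xi,x\rangle\le\sqrt d\,\Big(\|\xi_1\|_{L^2}+\frac{\|\xi_1\|_{L^\infty}}{\log^5N}\Big).\tag{5}$$

**Theorem 2.** *Let $T$ be $d$-spread, $0<\delta<1$ and $m\ge C\delta^{-2}\log^4(2/\delta)\,d$. With probability at least $1-1/N$,*
$$\max_{x\in T}\big|\|ARx\|_2^2-\|x\|_2^2\big|\le\delta.$$

Condition (5) says that sparse noise correlates with $T$ little more than Gaussian noise of the same variance does. Sparse vectors violate it at their natural value of $d$, because they can follow the support of the noise. Low-rank tensors cannot do so, because a sparse random matrix has small spectral norm.

### Recovery Guarantee of TNN Minimization

Let $e_\rho(\mathcal X)$ be the sum of all but the $\rho$ largest singular values of $\bar X$.

**Corollary 1.** *Suppose that $m\ge C\rho(n_1+n_2+\log^{12}N)$. With probability at least $1-1/N$, simultaneously for all real $\mathcal X$ and all $\|e\|_2\le\varepsilon$, every solution $\hat{\mathcal X}$ of model (1) with the operator (3) satisfies*
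$$\|\hat{\mathcal X}-\mathcal X\|_F\lesssim e_\rho(\mathcal X)/\sqrt\rho+\varepsilon.$$

In particular, with high probability, one draw of $O(rn^2)$ noiseless coefficients recovers every $n\times n\times n$ tensor of tubal rank at most $r$ exactly.

## Applications

### Application to Fast Dimension Reduction

An arbitrary finite set need not be spread, but one more transform makes it so. Let $P_1,P_2$ be uniformly random signed permutation matrices, independent of each other and of $D$, and put
$$B=\sqrt{N/m}\,DFP_2FP_1.$$
For the Walsh–Hadamard or cosine transform, $B$ can be applied in time $O(N\log N)$.

**Theorem 3.** *Let $T\subset B_2$ be any finite set and $0<\delta<1$. If*
$$m\ge C\delta^{-2}\log^4(2/\delta)\,(\log|T|+\log^{12}N),$$
*then, with probability at least $1-2/N$, every $x\in T$ satisfies $\big|\|Bx\|_2^2-\|x\|_2^2\big|\le\delta$.*

For fixed $\delta$, this allows $\log|T|$ to be as large as a constant multiple of $N$.

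### Application to Sparse and Locally Smooth Tensors

Liu et al. (2023) handle local smoothness through the SRIP in the Haar basis. The operator $B$ provides it.

**Corollary 2.** *Fix an orthonormal basis of $\mathbb R^N$, $s\in[N]$ and $0<\delta<1$. If $m\ge C\delta^{-2}\log^4(2/\delta)(s\log(eN/s)+\log^{12}N)$, then, with probability at least $1-2/N$, $B$ has the SRIP of order $s$ with constant $\delta$ in that basis.*

## Conclusions and Future Work

We have shown that permuted Walsh–Hadamard sampling, with the mean recorded, has the TRIP at the optimal rate for fixed $\delta$ and $n_1+n_2\ge\log^{12}N$, although the concentration inequality (2) fails. The constants and the exponent $12$ are not optimized, so the bounds describe growth rates and not practical sample sizes. We do not know whether the factor $\log^4(2/\delta)$ can be removed. Our recovery guarantee concerns the TNN model, and we make no claim about correlated total variation minimization under this operator.

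## Supplementary Material

The central step is Proposition 2. It shows that $ART$ is close, in the Euclidean norm, to a set with small entropy in the maximum norm. Theorem 2 then follows by chaining, and the other guarantees follow from Theorem 2.

### Known Tools

Let $\pi$ be a uniformly random permutation of $[N]$, let $\eta_i$ be independent random signs, and let $\|\cdot\|_{\psi_2}$ be the subgaussian norm. For bounded $Y\subset\mathbb R^m$, let $\operatorname{cov}(Y,s)$ be the least number of $\ell_\infty$ balls of radius $s$ that cover $Y$. Put
$$I(Y)=\int_0^\infty\sqrt{\log\operatorname{cov}(Y,s)}\,ds,\qquad\operatorname{rad}(Y)=\sup_{y\in Y}\|y\|_\infty.$$
Besides symmetrization and contraction (Ledoux and Talagrand 1991), we use the following results.

**(T1)** Let $\Phi$ be convex and 1-Lipschitz. Suppose that $\xi\in[-a,a]^n$ has independent entries, or is a uniformly random rearrangement of a fixed vector. Then $\|\Phi(\xi)-\mathbb E\Phi(\xi)\|_{\psi_2}\lesssim a$ (Talagrand 1995; Adamczak, Chafaï, and Wolff 2016).

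**(T2)** Let $|c_{ik}|\le a$, $\sigma^2=N^{-1}\sum_{i,k}c_{ik}^2$ and $S=\sum_ic_{i\pi(i)}$. Then $|S-\mathbb ES|\lesssim\sigma\sqrt s+as$ with probability at least $1-4e^{-s}$ (Bercu, Delyon, and Rio 2015, Chapter 4).

**(T3)** For a real matrix with i.i.d. centered entries, the expected spectral norm is at most a constant times the sum of the expected largest row norm and the expected largest column norm (Seginer 2000).

**(T4)** *Sudakov's inequality.* A bounded set $Z$ contains a Euclidean $s$-net $\mathcal N$ with $\sqrt{\log|\mathcal N|}\lesssim\mathbb Eh_Z(g)/s$, where $g$ is standard Gaussian (Vershynin 2018).

**(T5)** *Dudley's inequality.* Suppose that $X_0=0$ and $\|X_y-X_{y'}\|_{\psi_2}\le K\|y-y'\|_\infty$ on $Y'\cup\{0\}$, where $Y'\subset Y$ is finite. Then, for $q\ge1$, $\|\max_{Y'}|X_y|\|_{L^q}\lesssim K(I(Y)+\sqrt q\operatorname{rad}(Y))$ (Vershynin 2018).

### Parameters and Three Lemmas

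Since $N\ge m\ge C$ in Theorems 1–3, we may assume that $N$ is large. For $\log^{12}N\le d\le m/4$, set
$$t=\sqrt{d/m},\quad\kappa=\lceil4\log_2(1/t)\rceil,\quad J=\lceil2\log_2\log N\rceil,\quad\tau_j=\frac{2^j}{\sqrt m},\quad\theta=\frac1{tm}.$$
Let $a_j=\kappa^2$ for $0\le j\le\kappa$, and $a_j=j^3$ for $j>\kappa$. We will repeatedly use
$$\log^2N\le2^J\le2\log^2N,\quad\kappa\lesssim\log N,\quad\tau_J\log N\lesssim t,\quad(s-\theta)_+\le\frac{s^2}{4\theta}.\tag{6}$$

Call an event *likely* if it fails with probability at most $e^{-3\log^2N}$. Given $n$ variables of $\psi_2$ norm at most $\sigma$, it is likely that all of them are $O(\sigma(\sqrt{\log n}+\log N))$.

**Lemma 1** (Maurey sampling). *Let $M$ have $n$ columns and entries of magnitude at most $2/\sqrt m$. For $b>0$ and an integer $q\ge1$, there is a set $Q(b,q)\subset\mathbb R^n$ with $\log|Q(b,q)|\le q\log(e+2en/q)$ and the following property. Every $f\in bB_1$ is the mean of a random $\hat f\in Q(b,q)$ such that*
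$$\mathbb E\|\hat f-f\|_2^2\le\frac{b^2}q,\qquad\mathbb E(M(\hat f-f))_i^2\le\frac{4b^2}{qm},\qquad P\big(|(M(\hat f-f))_i|>s\big)\le2e^{-qms^2/(8b^2)}.$$

*Proof.* Average $q$ independent vectors with values in $\{0,\pm be_1,\dots,\pm be_n\}$ and mean $f$. There are at most $\binom{2n+q}q$ outcomes. The first two bounds are variance computations, and the third is Hoeffding's inequality. ∎

**Lemma 2.** *Let $w\in[0,\infty)^N$. Let $\xi_i\ge0$ be i.i.d. with $P(\xi_i>s)=\min\{1,2|\{k:w_k>s\}|/N\}$ for $s\ge0$.*

*(a) On any set of at most $\lceil N/2\rceil$ indices, there is a coupling with $w_{\pi(i)}\le\xi_i$.*

*(b) Let $T$ be $d$-spread. Let $\psi(x,s)\ge0$ be continuous, nondecreasing in $s\ge0$ and $s$-Lipschitz in $x$, with $\psi(0,s)=0$. Then*
$$\mathbb E\max_{x\in T}\sum_i\psi(x_i,w_{\pi(i)})\lesssim\max_{x\in T}\frac1N\sum_{i,k}\psi(x_i,w_k)+\sqrt d\,\Big(\frac{\|w\|_2}{\sqrt N}+\frac{\|w\|_\infty}{\log^5N}\Big).$$

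*Proof.* (a) Reveal the values $\pi(i)$ one at a time. At least $N/2$ choices remain at each step, so the conditional law of $w_{\pi(i)}$ is stochastically dominated by that of $\xi_i$. Use the quantile coupling at each step.

(b) Apply (a) to each half of $[N]$. The left side is then at most $2\mathbb E\max_x\sum_i\psi(x_i,\xi_i)$. By symmetrization and contraction, this is at most
$$2\max_x\sum_i\mathbb E\psi(x_i,\xi_i)+4\,\mathbb E\max_x\sum_i\eta_i\xi_ix_i.$$
Every continuous nondecreasing $\phi$ with $\phi(0)=0$ satisfies $\mathbb E\phi(\xi_i)\le\frac2N\sum_k\phi(w_k)$. Use this for $\psi(x_i,\cdot)$ and for $s^2$, and apply (5). ∎

The next lemma is a union bound over many scales. Each scale pays only for its own entropy, and the expectation appears just once.

**Lemma 3.** *Let $\Phi$ be convex and 1-Lipschitz on $\mathbb R^N$, and let $\mathcal C_1,\dots,\mathcal C_J$ be nonempty families of subsets of $[N]$. Let $\mathcal V$ consist of the entrywise maxima $V=\max_j\tau_{j+1}\mathbf 1_{C_j}$ with $C_j\in\mathcal C_j$. On an intersection of $J+1$ likely events, every $V\in\mathcal V$ satisfies*
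$$\Phi(R^TV)-\mathbb E\Phi(R^TV)\lesssim\sum_{j=1}^J\tau_j\sqrt{\log|\mathcal C_j|}+\tau_J\log N.$$

*Proof.* For $1\le j\le J+1$, call two members of $\mathcal V$ *$j$-equivalent* if they are rearrangements of each other and have the same entries of size at least $\tau_{j+1}$ in the same positions. The number of classes is at most
$$K_j=(N+1)^J\prod_{k\ge j}|\mathcal C_k|.$$
Fix a representative of each class, and let $V^{(j)}$ represent the class of $V$. Then $V^{(1)}=V$.

The vectors $V^{(j)}$ and $V^{(j+1)}$ are $(j+1)$-equivalent. Condition on where $R^T$ sends their common entries larger than $\tau_{j+1}$. The two permuted vectors then have the same conditional law, and their remaining entries lie in $[0,\tau_{j+1}]$. Applying (T1) around the common conditional mean gives
$$\|\Phi(R^TV^{(j)})-\Phi(R^TV^{(j+1)})\|_{\psi_2}\lesssim\tau_j.$$
There are at most $K_j$ such differences. By (T1) again, the at most $K_{J+1}$ variables $\Phi(R^TV^{(J+1)})-\mathbb E\Phi(R^TV)$ have $\psi_2$ norm $O(\tau_J)$.

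On $J+1$ likely events, the telescoping sum is thus $O(\sum_j\tau_j(\sqrt{\log K_j}+\log N))$. To finish, use $\sqrt{\log K_j}\lesssim\log N+\sum_{k\ge j}\sqrt{\log|\mathcal C_k|}$ and $\sum_{j\le k}\tau_j\le2\tau_k$. ∎

### The Decomposition

In this subsection $A$ is fixed and only $R$ is random. We use two facts about $A$:
$$|A_{ai}|\le2/\sqrt m,\qquad\|A^Tu\|_2^2=(N/m)\|u\|_2^2.\tag{7}$$

**Proposition 2.** *Let $T$ be $d$-spread, with $d\le m/4$ and $N$ large. With probability at least $1-e^{-2\log^2N}$, there is a set $Y\subset\mathbb R^m$ such that every point of $ART$ is within Euclidean distance $Ct$ of $Y$, and*
$$I(Y)+\operatorname{rad}(Y)\sqrt{\log N}\lesssim t\kappa^2.$$

*Proof.* For $x\in RT$ and $j\in[J]$, define
$$\nu^j_i(x)=(\tau_{j+1}|x_i|-\theta)_++\frac{t4^j}N,\qquad W_j(x)=\Big\{z:\|z\|_1\le\frac{8t}{\tau_j},\ |z_i|\le\sqrt m\,\nu_i^j(x)\ \text{for all }i\Big\}.$$
By (6), $\sum_i\nu_i^j(x)\le2t4^j$. Linear programming duality gives
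$$h_{W_j(x)}(v)=\min_{s\ge0}\Big\{\frac{8ts}{\tau_j}+\sqrt m\sum_i\nu_i^j(x)(|v_i|-s)_+\Big\}.\tag{8}$$
Consider the symmetric polytopes
$$Z_0=\frac{a_0}{\sqrt m}B_\infty,\qquad Z_j(x)=AW_j(x)\cap\frac{a_j}{\sqrt m}B_\infty\quad(\kappa<j\le J),\qquad Z_\infty=\frac t{\tau_J}AB_1,$$
and let $Z(x)$ be their Minkowski sum. The middle range may be empty.

Steps 1–3 set up the random events. Step 4 shows that $Ax\in C(tB_2+Z(x))$, and Step 5 constructs $Y$.

**Step 1: light pairs.** Apply Lemma 1 with $M=A^T$, and put $Q_0=Q(\sqrt d/a_0,\lceil d/\kappa\rceil)$. Since $\log(\kappa m/d)\lesssim\kappa$, we have $\log|Q_0|\lesssim d$.

Let $\chi$ clip real numbers to $[-2\theta,2\theta]$. For $x\in T$ and $f\in Q_0$, apply (T2) to $c_{ik}=\chi(x_k(A^Tf)_i)$. By (7), $\sigma\le\|f\|_2/\sqrt m$. The mean is at most
$$\frac{|\langle\mathbf 1,x\rangle\langle\mathbf 1,A^Tf\rangle|}N+\frac{\|A^Tf\|_2^2}{8\theta N}\le t\|f\|_2+t\|f\|_2^2.$$
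Take $s=Cd$ and note that $\theta d=t$. By a union bound, it is likely that
$$\sum_i\chi\big(x_i(A^Tf)_i\big)\lesssim t(1+\|f\|_2^2)\qquad\text{for all }x\in RT,\ f\in Q_0.\tag{9}$$

**Step 2: heavy pairs.** Write $G(x,v)=\sum_i(|x_iv_i|-\theta)_+$. For $j\in[J]$, put
$$q_j=\Big\lceil\frac{2000\,jd}{4^ja_j^2}\Big\rceil,\qquad Q_j=Q(\sqrt d/a_j,q_j).$$
For these parameters, Lemma 1 gives
$$P\big(|(A^T(\hat f-f))_i|>\tau_j/8\big)\le2e^{-2000j/512}\le8^{-j}.\tag{10}$$
Let $\mathcal C_j$ consist of the sets $\{i:|(A^Tf)_i|>\tau_j/2\}$ with $f\in Q_j$. These families do not depend on $R$.

Since $4^ja_j^2\lesssim\log^8N\le d$, rounding up $q_j$ costs only a constant factor. Also $\log|\mathcal C_j|\lesssim q_j(j+\kappa)$. Hence
$$\sum_j\tau_j\sqrt{\log|\mathcal C_j|}\lesssim t\sum_j\frac{\sqrt{j(j+\kappa)}}{a_j}\lesssim t.$$

The function $\Phi(v)=\max_{x\in T}G(x,v)$ is convex and 1-Lipschitz. For $V$ in the set $\mathcal V$ of Lemma 3, use (6) and Lemma 2(b) with $\psi(x,s)=(|x|s-\theta)_+$. They give $\mathbb E\Phi(R^TV)\lesssim t(1+\frac mN\|V\|_2^2)$. On the events of Lemma 3, therefore,
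$$G(x,V)\lesssim t\Big(1+\frac mN\|V\|_2^2\Big)\qquad\text{for all }x\in RT,\ V\in\mathcal V.\tag{11}$$

**Step 3: widths.** Fix $\kappa<j\le J$, and let $Z_j=\bigcup_{x\in RT}Z_j(x)$. Let $g\in\mathbb R^m$ be standard Gaussian. Each coordinate of $A^Tg$ has variance at most $4$. For a suitable $s\lesssim\sqrt j$, the variables $w_i=(|(A^Tg)_i|-s)_+$ thus satisfy
$$\mathbb Ew_i^2\le64^{-j},\qquad\mathbb E\|w\|_\infty\lesssim\sqrt{\log N}.$$

Put $\Psi_g=\max_{x\in RT}\sum_i\nu_i^j(x)w_i$. For fixed $g$, Lemma 2(b) with $\psi(x,s')=(|x|-\theta/\tau_{j+1})_+s'$ and (T1) give
$$\mathbb E_R\Psi_g\lesssim t4^j\frac{\|w\|_2}{\sqrt N}+t2^j\frac{\|w\|_\infty}{\log^5N},\qquad\|\Psi_g-\mathbb E_R\Psi_g\|_{\psi_2}\lesssim\tau_j\|w\|_\infty.$$
Average over $g$, using the triangle inequality for the $\psi_2$ norm in $R$. It is then likely that
$$\mathbb E_g\Psi_g\lesssim t2^{-j}+t2^j\log^{-9/2}N+\tau_j\log^{3/2}N\lesssim t2^{-j}.$$
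The last step uses $\tau_j\le t2^j/\log^6N$ and $4^j\lesssim\log^4N$. By (8),
$$\mathbb E_gh_{Z_j}(g)\le8ts/\tau_j+\sqrt m\,\mathbb E_g\Psi_g\lesssim t\sqrt{mj}\,2^{-j}.\tag{12}$$

We have used at most $2J+2$ likely events, so their intersection has the required probability. Fix $R$ in this intersection.

**Step 4: duality.** Fix $x\in RT$. We claim that
$$\|u\|_2\le1\ \text{ and }\ h_{Z(x)}(u)\le t\qquad\Longrightarrow\qquad\langle u,Ax\rangle\lesssim t.\tag{13}$$

Let $v=A^Tu$. Each summand of $Z(x)$ has support function at most $t$ at $u$. The summands $Z_0$ and $Z_\infty$ give $\|u\|_1\le\sqrt d/a_0$ and $\|v\|_\infty\le\tau_J$.

The support function of an intersection of polytopes is the infimal convolution of their support functions. So for $\kappa<j\le J$, we can write $u=u_j'+u_j''$ with
$$\|u''_j\|_1\le\sqrt d/a_j,\qquad h_{W_j(x)}(A^Tu_j')\le t.$$
For $j\le\kappa$, the same holds with $u_j'=0$.

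Let $E_j=\{i:|(A^Tu_j')_i|>\tau_j/4\}$. The minimizing $s$ in (8) is at most $\tau_j/8$. Therefore
$$\sum_{i\in E_j}\nu_i^j(x)\le8t2^{-j},\qquad\text{and in particular}\qquad|E_j|\le8^{1-j}N.\tag{14}$$

Use Lemma 1 to sample $\hat f_j\in Q_j$ with mean $u_j''$. Let $C_j\in\mathcal C_j$ be the corresponding set, and let $V=\max_j\tau_{j+1}\mathbf 1_{C_j}$. For the rest of this step, expectations refer only to such auxiliary samples. For $i\notin E_j$, (10) shows:

- If $|v_i|>\tau_j$, then $P(i\in C_j)\ge1/2$.
- If $|v_i|\le\tau_j/8$, then $P(i\in C_j)\le8^{-j}$.

The second fact, (14) and (7) yield
$$\frac mN\mathbb E\|V\|_2^2\le\sum_j4^{j+1}\Big(\frac{|\{i:|v_i|>\tau_j/8\}|}N+9\cdot8^{-j}\Big)\lesssim\frac mN\|v\|_2^2+1\lesssim1.$$

We now bound $G(x,v)$. By (6), the coordinates with $|v_i|\le\tau_1$ contribute at most $t$. Every other coordinate has $\tau_j<|v_i|\le\tau_{j+1}$ for some $j\in[J]$. If $i\in E_j$, it contributes at most $\nu_i^j(x)$. Otherwise $V_i\ge|v_i|$ with probability at least $1/2$. By (11) and (14),
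$$G(x,v)\le t+\sum_j8t2^{-j}+2\,\mathbb EG(x,V)\lesssim t.$$

Finally, sample $\hat u\in Q_0$ with mean $u$, and let $\hat v=A^T\hat u$. Lemma 1 gives $\mathbb E\|\hat u\|_2^2\le2$ and $\mathbb E(\hat v_i-v_i)^2\le4/m$. By (6), $\mathbb EG(x,\hat v-v)\le t$. Together with (9), this yields
$$\langle u,Ax\rangle=\mathbb E\langle\hat v,x\rangle\le\mathbb E\sum_i\chi(x_i\hat v_i)+G(x,v)+\mathbb EG(x,\hat v-v)\lesssim t,$$
which proves (13).

By homogeneity, $\langle u,Ax\rangle\le C_1(t\|u\|_2+h_{Z(x)}(u))$ for every $u$, with $C_1$ absolute. The separation theorem gives
$$Ax\in C_1\big(tB_2+Z(x)\big).\tag{15}$$

**Step 5: entropy.** Fix one decomposition (15) for each $x\in RT$, and let $Y_0\subset Z_0$ collect the $Z_0$-components. Since $|Y_0|\le e^d$,
$$I(Y_0)\le a_0\sqrt{d/m}=t\kappa^2.$$

By (12) and (T4), $Z_j$ contains a Euclidean $t2^{-j/2}$-net $\mathcal N_j$ with $\log|\mathcal N_j|\lesssim mj2^{-j}$. Let $Y_1=\sum_{\kappa<j\le J}\mathcal N_j$. The set $\sum_{k\ge j}\mathcal N_k$ covers $Y_1$ in $\ell_\infty$ at radius $\sum_{\kappa<k<j}a_k/\sqrt m$. Thus
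$$I(Y_1)\le\sum_{\kappa<j\le J}\frac{a_j}{\sqrt m}\Big(\sum_{k\ge j}\log|\mathcal N_k|\Big)^{1/2}\lesssim\sum_{j>\kappa}j^{7/2}2^{-j/2}\lesssim2^{-\kappa/4}\le t.$$

The set $Z_\infty$ lies in $\alpha B_\infty$, where $\alpha=2t2^{-J}$. Lemma 1 with $M=A$, and a union bound over the rows, give $\log\operatorname{cov}(Z_\infty,s)\lesssim(\alpha/s)^2\log^2N$ for $s\le\alpha$. For $s<\alpha/N$, we instead use the bound $m\log(2\alpha/s)$ for the cube. Integration gives
$$I(Z_\infty)\lesssim\alpha\log^2N\lesssim t.$$

Take $Y=C_1(Y_0+Y_1+Z_\infty)$. Replacing the $Z_j$-components by net points moves $Ax$ by $O(t)$ in total. Products of covers show that
$$I(Y)\le3C_1\big(I(Y_0)+I(Y_1)+I(Z_\infty)\big)\lesssim t\kappa^2.$$
Lastly, $\operatorname{rad}(Y)\lesssim(\kappa^2+J^4)/\sqrt m+\alpha\lesssim t\kappa^2/\sqrt{\log N}$. ∎

### Proof of Theorem 2

Let $\Delta=\max_{x\in T}\big|\|ARx\|_2^2-\|x\|_2^2\big|$ and $q=\log N$. We first symmetrize the choice of rows.

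Put $f_a(x)=(N/m)(FRx)_a^2$ and $k=\min(m,N-m)$. Choose distinct random rows $i_1,\dots,i_k,i_1',\dots,i_k'$. Passing to the complementary rows if $m>N/2$, we see that $\Delta$ has the law of the maximum over $T$ of $|\sum_lf_{i_l}-\frac kN\sum_af_a|$. Moreover,
$$\mathbb E\Big[\sum_l(f_{i_l}-f_{i'_l})\,\Big|\,R,i_1,\dots,i_k\Big]=\frac N{N-k}\Big(\sum_lf_{i_l}-\frac kN\sum_af_a\Big).$$
Apply Jensen's inequality, swap each pair $(i_l,i_l')$ at random, and enlarge the signed sum from $k$ to $m$ terms. This gives
$$\|\Delta\|_{L^q}\le2\,\Big\|\max_{y\in ART}\Big|\sum_{a=1}^m\eta_ay_a^2\Big|\Big\|_{L^q}.\tag{16}$$

Condition on $D$ and $R$. Every $y\in ART$ has $\|y\|_2\le1+\Delta$. On the event of Proposition 2, choose $\tilde y\in Y$ with $\|y-\tilde y\|_2\lesssim t$. Then
$$\sum_a|y_a^2-\tilde y_a^2|\lesssim t(1+\Delta),\qquad\Big\|\sum_a\eta_a(\tilde y_a^2-\tilde y_a'^2)\Big\|_{\psi_2}\lesssim(1+\Delta)\|\tilde y-\tilde y'\|_\infty.$$
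By (T5), the conditional $L^q$ norm of the maximum in (16) is $O(t\kappa^2(1+\Delta))$.

Off that event, the maximum is at most $N$. This contributes at most $N(e^{-2\log^2N})^{1/q}=1/N\le t$ to the $L^q$ norm. Hence
$$\|\Delta\|_{L^q}\lesssim t\kappa^2(1+\|\Delta\|_{L^q}).$$
With a large enough $C$, the hypothesis on $m$ makes $t\kappa^2/\delta$ smaller than any prescribed absolute constant. So $\|\Delta\|_{L^q}\le\delta/e$, and Markov's inequality gives $P(\Delta>\delta)\le e^{-q}=1/N$. ∎

### Proof of Theorem 1

Let $S$ be the set of complex tensors of total rank at most $\rho$ and norm at most one. We reduce to a net as in Candès and Plan (2011).

**The net.** There are at most $(n_3+1)^\rho$ lists of block ranks. For each list, write $\bar X=U\Sigma V^*$ with block diagonal $U,V$ of spectral norm at most one and diagonal $\Sigma$ of Frobenius norm at most one. These three unit balls have real dimensions at most $2\rho n_1$, $2\rho n_2$ and $\rho$. Their $1/24$-nets produce a $1/8$-net $\mathcal N\subset S$ with
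$$\log|\mathcal N|\lesssim\rho(n_1+n_2+\log N).$$

Let $M=\mathcal A^*\mathcal A-I$ and $\mu=\sup_{\mathcal X,\mathcal Y\in S}\operatorname{Re}\langle M\mathcal X,\mathcal Y\rangle$. We must show that $\mu\le\delta$. By the blockwise singular value decomposition, the difference between a member of $S$ and its net point lies in $\frac18S+\frac18S$. Therefore
$$\mu\le\max_{\mathcal X,\mathcal Y\in\mathcal N}\operatorname{Re}\langle M\mathcal X,\mathcal Y\rangle+\mu/2.$$
Let $T$ consist of the vectors $x^\circ$, where $x$ is the real or imaginary part of $(\mathcal X\pm\mathcal Y)/2$ with $\mathcal X,\mathcal Y\in\mathcal N$. For real $x$, we have $\langle Mx,x\rangle=\|ARx^\circ\|_2^2-\|x^\circ\|_2^2$. Polarization thus gives
$$\mu\le8\max_{x\in T}\big|\|ARx\|_2^2-\|x\|_2^2\big|.\tag{17}$$

**The set $T$ is spread.** Let $\xi$ be as in Definition 3, viewed as a tensor, with $\sigma=\|\xi_1\|_{L^2}$ and $a=\|\xi_1\|_{L^\infty}$. Let $\bar\Xi$ be its block diagonal transform. Duality of the nuclear and spectral norms gives
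$$\max_{x\in T}\langle\xi,x\rangle\le\sqrt{2\rho}\,\|\bar\Xi\|+|\langle\mathbf 1,\xi\rangle|/\sqrt N.$$

The real part of each block has i.i.d. centered entries of variance at most $\sigma^2$, and so does the imaginary part. Their row, column and spectral norms are convex 1-Lipschitz functions of $\xi$. By (T1), the expected largest row or column norm is $O(\sigma\sqrt{n_1+n_2}+a\sqrt{\log N})$. Apply (T3) to each block, and then (T1) to take the maximum over the blocks. We obtain
$$\mathbb E\max_{x\in T}\langle\xi,x\rangle\lesssim\sqrt\rho\,\big(\sigma\sqrt{n_1+n_2}+a\sqrt{\log N}\big).$$
Since $T\perp\mathbf 1$, it is $d$-spread for $d=C\rho(n_1+n_2+\log^{12}N)$. Theorem 2 with accuracy $\delta/8$ and (17) complete the proof. ∎

### Proof of Corollary 1

We follow the standard argument. Apply Theorem 1 with total rank $2\rho$ and $\delta=1/4$. Split $\mathcal H=\hat{\mathcal X}-\mathcal X$ into orthogonal pieces $\mathcal H_0,\mathcal H_1,\dots$, taking $\rho$ singular values of $\bar H$ at a time in decreasing order.

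Mirsky's inequality $\sum_i|\sigma_i(\bar X)-\sigma_i(\bar H)|\le\|\mathcal X+\mathcal H\|_\star$ and the optimality of $\hat{\mathcal X}$ imply $\|\mathcal H\|_\star\le2\|\mathcal H_0\|_\star+2e_\rho(\mathcal X)$. Hence
$$\sum_{k\ge1}\|\mathcal H_k\|_F\le\|\mathcal H\|_\star/\sqrt\rho\le2\|\mathcal H_0\|_F+2e_\rho(\mathcal X)/\sqrt\rho.$$
We have $\|\mathcal A\mathcal H\|_2\le2\varepsilon$, and polarization gives $|\operatorname{Re}\langle\mathcal A\mathcal H_0,\mathcal A\mathcal H_k\rangle|\le\frac14\|\mathcal H_0\|_F\|\mathcal H_k\|_F$ for $k\ge1$. Expanding $\langle\mathcal A\mathcal H_0,\mathcal A\mathcal H\rangle$ yields
$$\tfrac34\|\mathcal H_0\|_F\le3\varepsilon+\tfrac14\sum_{k\ge1}\|\mathcal H_k\|_F.$$
The two displays bound $\sum_{k\ge0}\|\mathcal H_k\|_F$ as claimed. ∎

### Proofs of Theorem 3 and Corollary 2

Let $d=\log|T|+\log^{12}N$. Write $P_2=RS$, where $S$ is an independent diagonal matrix of random signs. By Theorem 2, it suffices to show that $T'=SFP_1T$ is $Cd$-spread with probability at least $1-1/N$. Hoeffding's inequality for $S$ gives $|\langle\mathbf 1,x\rangle|\lesssim\sqrt d$ on $T'$, except with probability $e^{-d}$. Condition (5) is unaffected by $S$, so it remains to check it for $FP_1T$.

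**One law.** For $w\in\mathbb R^N$, let $[w]$ be the infimum of the $s>0$ with $\frac1N\sum_ie^{w_i^2/s^2}\le2$. Jointly in $x$, the variables $\langle w,P_1x\rangle$ have the law of $\sum_i\eta_i|w_{\pi(i)}|x_i$. Lemma 2(a) and the contraction principle compare each half of this sum with a sum whose independent multipliers have $\psi_2$ norm $O([w])$. Since $|T|\le e^d$,
$$\Big\|\max_{x\in T}|\langle w,P_1x\rangle|\Big\|_{L^d}\lesssim\sqrt d\,[w].\tag{18}$$

Let $\xi$ have i.i.d. symmetric bounded entries, and take $w=F^T\xi$. Condition on the magnitudes $|\xi_i|$, assumed not all zero. For $s=C\|\xi\|_2/\sqrt N$, the bound on the entries of $F$ shows that $U=\frac1N\sum_ie^{w_i^2/s^2}$ has mean at most $2$. Jensen's inequality and $U^{1/U}\le2$ give $[w]\le s\sqrt U$. Thus $\mathbb E[F^T\xi]\lesssim\|\xi_1\|_{L^2}$. By (18) and the inequalities of Minkowski and Markov,
$$\mathbb E_\xi\max_{x\in T}|\langle\xi,FP_1x\rangle|\lesssim\sqrt d\,\|\xi_1\|_{L^2},\tag{19}$$
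except with probability $e^{-d}$ over $P_1$.

**All laws.** Normalize $\|\xi_1\|_{L^\infty}=1$. Round $|\xi_1|$ up to the set $\{2^{-k}:0\le k\le\lceil\log_2N\rceil\}$, and then round its tail probabilities up to multiples of $1/N$. By contraction, this does not decrease the left side of (19). The new $L^2$ norm is $O(\|\xi_1\|_{L^2}+N^{-1/2})$.

Only $e^{O(\log^2N)}$ laws arise in this way, and $N^{-1/2}\lesssim\log^{-5}N$. A union bound over them proves (5) with $Cd$ in place of $d$. This proves Theorem 3.

For Corollary 2, the vectors in $B_2$ that are $s$-sparse in the given basis have a $1/8$-net of size at most $(17eN/s)^s$. Repeat the net argument leading to (17), and apply Theorem 3 to the half-sums and half-differences of net points. ∎

### Proof of Proposition 1

Let $k\ge4$ be a power of two with $\sqrt m\le k<2\sqrt m$. Let $x$ have $k/2$ entries equal to $1$, $k/2$ entries equal to $-1$, and zeros elsewhere.

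Identify $[N]$ with a binary vector space, and fix a subspace of size $k$. With probability at least $N^{-k}$, the vector $Rx$ equals a fixed nontrivial character on this subspace and vanishes off it. In that case $FRx$ has exactly $N/k$ nonzero entries. The sampled rows miss all of them with probability at least $(1-2/k)^m\ge e^{-4m/k}$.

Since $x$ has mean zero, $\mathcal A(x)=0$ with probability at least $N^{-k}e^{-4m/k}\ge\exp(-C\sqrt m\log N)$. ∎
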